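# A Short Proof That Transformers Learn the Optimal DDPM Denoiser for Multi-Token GMMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Min and Vidal (2026) state that gradient descent trains a one-layer softmax transformer to within $O(\epsilon)$ of the Bayes denoising risk on multi-token Gaussian mixtures. Their argument follows the query–key products and then the output weights through several stages. We give a shorter proof that follows the loss. The derivative of the loss in one explicit direction is at least a multiple of the excess risk, and this gives both the rate and a bound on the weights. The proof needs fewer dimensions and tokens, and it covers every sufficiently late iterate. We also show that the original statement is false if its hidden constants are absolute. We prove it with constants that may depend on the number of patterns and the range of the noise schedule, for the update analyzed in the original appendix. The update displayed in the original main text is covered under an upper bound on the number of diffusion steps, and some such bound is necessary.

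## 1 Introduction

A denoising diffusion probabilistic model (DDPM) is trained to predict the noise added to its input (Ho et al., 2020). When the predictor is a transformer, this problem is non-convex even for one attention head. Li, Min and Vidal (2026), henceforth LMV, study it for data whose tokens come from a Gaussian mixture. They explain that attention denoises a token by averaging the tokens with the same mean, and their main theorem says that gradient descent finds such a denoiser. Their analysis leaves two questions.

> **(Q1)** Can convergence be proved without computing how the attention scores grow?
>
> **(Q2)** On which parameters must the hidden constants depend?

| | LMV | This paper |
|---|---|---|
| Quantity followed | noisy query–key products | excess risk |
| Attention and output weights | in successive stages | together |
| Source of the rate | inductions on score growth | one gradient inequality |
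| Scores between different patterns | shown to be negligible | only bounded above |

*Table 1: The two arguments.*

### 1.1 Main Contributions

1. **A short convergence proof.** We compare attention with a softmax over the patterns, once for a whole ball of weights. An exact identity for that softmax then gives the rate (Theorem 1 and Corollary 1).
2. **The scope of the theorem.** Three counterexamples show that it cannot hold uniformly in the number of patterns, in the schedule, or, for the displayed update, in the number of diffusion steps (Proposition 1).

### 1.2 Related Work

**Attention on Gaussian mixtures.** The model, the oracle risk and the averaging mechanism are due to LMV. We know of no other proof of their theorem, and we use none of their lemmas. Gabet et al. (2026, Proposition 2.1) give the infinite-token formula for attention on a mixture that appears in our Lemma 1. Boursier and Boyer (2025) compare finite and infinite prompts, with constants that depend on the dimension and the weights. Our comparison uses the standard error decomposition for self-normalized importance sampling (Agapiou et al., 2017).

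**Optimization of softmax models.** A gradient inequality weighted by the probability of the correct choice is the main tool of Mei et al. (2020) for policy gradient. Bounding the path length by such an inequality is Łojasiewicz's argument (see Absil et al., 2005). Huang et al. (2023) analyze, phase by phase, a squared softmax loss similar to our reduced loss.

## 2 Problem Formulation

**Data distribution.** Fix orthogonal patterns $\mu_1,\dots,\mu_M\in\mathbb R^d$ with $M\ge2$ and $|\mu_k|^2=d$. (LMV print $\sqrt d$ in their formulation and compute with $d$ in their proofs.) Fix a positive probability vector $\tilde\pi$ and $\rho>0$. Draw a uniform $K$-element set $Z\subseteq[M]$, and let $\pi$ be $\tilde\pi$ conditioned on $Z$. The $P$ columns of $X^0$ are then drawn independently, with $Y_i\sim\pi$ and $x_i\sim\mathcal N(\mu_{Y_i},\rho^2I)$.

**Learning model.** For $\Psi=(W,v_1,\dots,v_T)$ and a column-wise softmax,
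$$f(\Psi;X,t)=v_t\big(X-X\,\mathrm{softmax}(X^\top WX/d)\big).$$

**Training objective and algorithm.** Let $t$ be uniform on $[T]$ and let $E$ be a standard Gaussian matrix. Put $X^t=\sqrt{\bar\alpha_t}X^0+\sqrt{1-\bar\alpha_t}E$, where $\bar\alpha_t\in[\alpha_-,\alpha_+]\subset(0,1)$. With $|\cdot|$ the Euclidean or Frobenius norm, the loss is
$$L(\Psi)=\mathbb E\,|f(\Psi;X^t,t)-E|^2/(2dP).$$
Its minimum over all predictors is $R_{\rm Bayes}$. Training starts from $W=0$ and independent $v_t\sim\mathcal N(0,1/d)$, and iterates
$$W\leftarrow W-\eta\nabla_WL,\qquad v_t\leftarrow v_t-\eta\lambda T\,\partial_{v_t}L .$$
LMV display the update with $\lambda=1/T$. Their appendix differentiates the loss of a single time step in $v_t$, which corresponds to $\lambda=1$. We treat every $\lambda\in(0,1]$.

## 3 Main Theoretical Results

Let $\nu=\min_k\Pr(Y_1=k)\le1/M$, let $\delta=\min\tilde\pi/\max\tilde\pi$, and let $\mathrm{SNR}=\mathbb E[\bar\alpha_t/(1-\bar\alpha_t)]$. LMV take $\rho=\Theta(1)$. Their Theorem 1 asserts that $L(\Psi^{(S)})\le R_{\rm Bayes}+O(\epsilon)$ with high probability if $\epsilon<\delta^{\Theta(1)}$ and
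$$
\begin{gathered}
d\gtrsim\epsilon^{-1}\log\tfrac1{\epsilon\nu},\qquad T\gtrsim\log d,\qquad P\gtrsim\frac{(\rho^2+1)\log d}{\nu\epsilon},\\
\eta\lesssim\frac1{\max\{\rho,1\}+\epsilon},\qquad S\gtrsim\frac{\epsilon^{-1}+\nu^{-3}}{\eta\,\nu\,\mathrm{SNR}^3}+\log\frac{\rho^2+1}{\epsilon}.
\end{gathered}\tag{1}
$$
We express the admissible range of $\epsilon$ through
$$\chi=\frac\lambda M\Big(\frac\delta2\Big)^{\min\{M,\,1/\delta\}}.$$

**Theorem 1 (Convergence).** *There are $C=C(\rho)$ and $\kappa=\kappa(\rho,\alpha_-,\alpha_+)$ such that the following holds. Suppose that*
$$0<\epsilon\le\chi^\kappa,\qquad d\ge\epsilon^{-3/4},\qquad P\ge K\epsilon^{-1}\log(1/\epsilon),\qquad \eta\le1/C .$$
*Then, with probability at least $1-e^{-dT/8}$ over the initialization,*
$$L(\Psi^{(S)})\le R_{\rm Bayes}+\epsilon\qquad\text{for every }S\ge\frac{CM}{\eta\,\alpha_-^2\,\epsilon}.$$

**Corollary 1 (The theorem of LMV).** *Let the hidden constants depend on $\rho$, $M$ and $\alpha_\pm$. Then Theorem 1 of LMV holds for $\lambda=1$ and every $T$. For $\lambda=1/T$ it holds whenever $T\le\epsilon^{-1/(2\kappa)}$.*

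Once $\epsilon\le\chi^\kappa$, no constant depends on $M$. For fixed $\delta$, this threshold is polynomial in $1/M$. The schedule enters our iteration count only through $\alpha_-^{-2}$, which is $O(\mathrm{SNR}^{-3})$ whenever $\mathrm{SNR}=O(\alpha_-)$.

None of the qualifications on $T$, the schedule and $M$ can simply be dropped.

**Proposition 1.** *Let $\rho=\delta=1$, and fix any absolute constants in (1). In each case below, for all small $\epsilon$, there are instances that satisfy (1) and have $L(\Psi^{(S)})-R_{\rm Bayes}\gtrsim\sqrt\epsilon$ with high probability.*

- *(a) $\lambda=1/T$, $M=3$, $\bar\alpha_t=1/2$, and $T$ is large.*
- *(b) $\lambda\in\{1,1/T\}$, $M=3$, $\mathrm{SNR}\in[1/2,1]$, and $\min_t\bar\alpha_t=\sqrt\epsilon$.*
- *(c) $\lambda\in\{1,1/T\}$, $M=d$, and $\bar\alpha_t=1/25$.*

## 4 In-Depth Analysis of Convergence

### 4.1 What Does the Loss Reduce To?

We regard $t$ as random and write
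$$a=\bar\alpha_t,\qquad\sigma^2=1-a+\rho^2a,\qquad v=v_t,\qquad v^*=\sqrt{1-a}/\sigma^2,\qquad u=Y_1 .$$
Put $e_k=\mu_k/\sqrt d$ and $W_{kj}=e_k^\top We_j$, and identify $q\in\mathbb R^M$ with $\sum_kq_ke_k$. The columns of $X^t/\sqrt d$ are $z_i=\sqrt a\,e_{Y_i}+\sigma\xi_i$, with independent $\xi_i\sim\mathcal N(0,I/d)$. The first token has attention weights $A_i\propto\exp(z_i^\top Wz_1)$ and attention output $m=\sum_iA_iz_i$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$.

By Gaussian regression, the first column of $E/\sqrt d$ is $v^*\sigma\xi_1$ plus a centered vector that, given $t$, is independent of $(X^t,Y)$. Half the mean square of that vector is LMV's oracle risk, and $R_{\rm oracle}\le R_{\rm Bayes}$. The tokens are exchangeable, so
$$L=R_{\rm oracle}+F,\qquad F=\tfrac12\|r\|^2,\qquad r=v(z_1-m)-v^*\sigma\xi_1 .$$
It therefore suffices to prove $F\le\epsilon$.

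The *reduced model* replaces $m$ by $\bar m=\sqrt a\,q$, where $q$ is the probability vector with $q_k\propto\pi_ke^{aW_{ku}}$. Call its residual $\bar r$, and put $h=|e_u-q|^2\le2$. Its loss is
$$\bar F=\tfrac12\|\bar r\|^2=\tfrac12\mathbb E\big[\sigma^2(v-v^*)^2+v^2ah\big].\tag{2}$$

### 4.2 Why Is the Gradient Large?

Let $\Sigma(q)=\operatorname{diag}(q)-qq^\top$ and $g=\Sigma(q)(e_u-q)$. Differentiating the softmax gives
$$-\frac{\partial\bar F}{\partial W_{kj}}=\mathbb E\big[\mathbf 1_{u=j}\,v^2a^2g_k\big],\qquad g_u=q_u(1-2q_u+|q|^2)=q_uh .\tag{3}$$
Let $\Pi=\sum_ke_ke_k^\top$. By (3), moving $W$ in the direction $\Pi$ lowers $\bar F$ at rate $\mathbb E[v^2a^2q_uh]$. Up to the factor $2aq_u$, this is the attention term of (2) itself. So the only information needed about the attention scores is a lower bound on $q_u$.

### 4.3 Proof Idea, Technical Novelty, and Limitations

**Proof idea.** Lemma 1 compares the true and reduced models, and Lemma 2 is the usual descent inequality. Lemma 3 turns (3) into $|\nabla F|\gtrsim F$, and Lemma 4 bounds $q_u$ below. Hence $1/F$ grows linearly until $F\le\epsilon$. Lemma 5 is needed only for the iterates after that time. LMV's last stage instead keeps $W$ at its value from the preceding stage.

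**Technical novelty.** The error in Lemma 1 shrinks with the residual. The gradient inequality therefore passes directly to the true loss, and we never compare two trajectories. In Lemma 4, one potential handles imbalanced patterns at all noise levels.

**Limitations.** We do not know whether the exponent $\min\{M,1/\delta\}$ in $\chi$ can be replaced by a constant. For $\lambda=1/T$, we do not determine the largest admissible $T$.

## 5 Conclusion

Convergence of this denoiser follows from the identity $g_u=q_uh$, a lower bound on $q_u$, and one sampling estimate. The sharp range of $\epsilon$ remains open.

## References

- Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
- Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.* 32, 2017.
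- Boursier, E. and Boyer, C. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784, 2025.
- Gabet, S., Boursier, E., and Boyer, C. Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798, 2026.
- Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- Huang, Y., Cheng, Y., and Liang, Y. In-context convergence of transformers. *NeurIPS Workshop on Mathematics of Modern Machine Learning*, 2023.
- Li, H., Min, H., and Vidal, R. Transformers learn the optimal DDPM denoiser for multi-token GMMs. arXiv:2604.10074, 2026.
- Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706, 1994.

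## A Preliminaries

**Constants.** Positive constants $c,C$ depend only on $\rho$, while $c',C'$ may also depend on $\alpha_\pm$. They may change from line to line. We choose $\kappa$ last, and $o(1)$ denotes a quantity that tends to zero uniformly as $\kappa\to\infty$. For example, $\chi^{-C'}\epsilon^c=o(1)$. Note that $\chi\le\min\{1/2,\lambda,\delta/M\}$, and that $\pi_k\ge\tilde\pi_k\ge\chi$ for $k\in Z$.

**Geometry.** The algorithm is gradient descent on $F$ for the norm $|(H,b)|^2=|H|^2+\|b\|^2/\lambda$, where $\|b\|^2=T^{-1}\sum_tb_t^2$. Gradients and step lengths refer to this norm. We write $D_H$ for the derivative in $W$ along $H$. Call $W$ *regular* if, conditionally on each $t$ and for all $|H|\le1$,
$$\|D_Hm\|+\|D_H^2m\|\le C\|z_1-m\|\le C^2 .$$
These derivatives are
$$D_H^jm=\sum_iA_i(z_i-m)\langle z_i-m,Hz_1\rangle^j,\qquad j=1,2.\tag{4}$$

**Rosenthal's inequality** (Pinelis, 1994). For i.i.d. centered vectors $X_i$ in a Hilbert space, and an absolute constant $C$,
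$$\Big\|\sum_{i\le n}X_i\Big\|_8\le C\big(n^{1/2}\|X_1\|_2+n^{1/8}\|X_1\|_8\big).$$

**Lemma 1 (Reduction).** *Let $\max\{d^{-1/2},(P\min\tilde\pi)^{-1/2}\}\le\beta\le c$, and put $\zeta=\sqrt{K/P}+\beta^2\le2\beta$. Every $W$ in the ball $\mathcal B=\{|W|\le\beta\sqrt d\}$ is regular. For such $W$ and for $|H|_{\rm op}\le1$, conditionally on $t$,*
$$\|m-\bar m\|+\|D_Hm-D_H\bar m\|\le C\big(\zeta+\beta\|\sqrt h\|\big).\tag{5}$$

By (2), $\|v\|\le C(1+\|\bar r\|)$ and $\|v\sqrt h\|\le C'\|\bar r\|$. Multiplying (5) by $|v|$ and taking the $L^2$ norm in $t$ thus gives
$$\|r-\bar r\|+\|D_Hr-D_H\bar r\|\le C'(\zeta+\beta\|\bar r\|).\tag{6}$$
In particular, if $W\in\mathcal B$ and $F\le C$, then
$$|F-\bar F|+|D_HF-D_H\bar F|\le C'\beta.\tag{7}$$

**Lemma 2 (Descent).** *Suppose that $F\le C$ at an iterate and that all matrices within distance $1$ of $W$ are regular. If $\eta\le c$, the next step has length at most $1/2$ and lowers $F$ by at least $\eta|\nabla F|^2/2$.*

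In Lemmas 3, 4 and 5(b), assume the hypotheses of Theorem 1 and take $\beta=\epsilon^{1/3}$. Then Lemma 1 applies, $\zeta=o(\sqrt\epsilon)$, and $\mathcal B$ has radius at least $\epsilon^{-1/24}$. Lower bounds on $q_u$ are meant for all possible $(t,Z,u)$.

**Lemma 3 (Gradient inequality).** *If $W\in\mathcal B$, $q_u\ge\gamma$ and $\zeta/\sqrt F+\beta\le c'\gamma$, then*
$$|\nabla F|\ge\frac{c\,\alpha_-\gamma F}{\sqrt{M+F/\lambda}}.$$

**Lemma 4 (Attention on the correct pattern).**

*(a) Suppose that each of the first $s$ steps starts with $W\in\mathcal B$ and $F\le C$, and has length at most $1/2$. If $\eta s\le\epsilon^{-1/4}$, then $q_u\ge\chi^{13/\alpha_-}$ at iterate $s$.*

*(b) There is $\epsilon_1=\chi^{C'}\le\lambda$ such that $W\in\mathcal B$ and $F\le\epsilon_1$ imply $q_u\ge1/2$.*

**Lemma 5 (Late iterates).** *There are $c_0,c_1>0$, depending only on $\rho$, such that the following hold for $d\ge C$.*

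*(a) If $P\le e^{c_0d}$, every $W$ is regular.*

*(b) If $P>e^{c_0d}$, every $W$ with $|W|_{\rm op}\le c_1d$ is regular. An iterate in this set with $F\le d^{-4/3}$ satisfies $|W|_{\rm op}\le c_1d/2$.*

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

A chi-square tail bound gives $\|v^{(0)}\|\le1$ with probability at least $1-e^{-dT/8}$. On this event $F_0\le C$, where $F_j=F(\Psi^{(j)})$. Let $\tau$ be the first index with $F_\tau\le\epsilon$.

We show by induction that $|W^{(s)}|\le\beta\sqrt d-1$ for $s\le\tau$. Suppose this holds through some $s<\tau$. Then Lemma 2 applies at every $j\le s$. We claim that for these $j$,
$$|\nabla F_j|\ge\begin{cases}\chi^{C'}F_j&\text{if }F_j>\epsilon_1,\\ c\,\alpha_-F_j/\sqrt M&\text{if }F_j\le\epsilon_1.\end{cases}\tag{8}$$
The second line follows from Lemmas 3 and 4(b). The first follows from Lemmas 3 and 4(a) as long as $\eta j\le\epsilon^{-1/4}$. By Lemma 2,
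$$\frac1{F_{j+1}}-\frac1{F_j}\ge\frac\eta2\,\frac{|\nabla F_j|^2}{F_j^2}.\tag{9}$$
So $F_j\le\epsilon_1$ already when $\eta j$ reaches $\chi^{-C'}=o(\epsilon^{-1/4})$. This proves (8).

Lemma 2 and (8) also bound the step lengths:
$$\eta|\nabla F_j|\le\frac{2(F_j-F_{j+1})}{|\nabla F_j|}\le\chi^{-C'}\log\frac{F_j}{F_{j+1}}.$$
Sum over $j<s$ and add $1/2$ for the last step. This gives $|W^{(s+1)}|\le\chi^{-C'}\log(C/\epsilon)+1/2=o(\epsilon^{-1/24})$, which closes the induction. Summing (9) now yields $\eta\tau\le CM/(\alpha_-^2\epsilon)$.

It remains to see that $F$ never increases afterwards. If $P\le e^{c_0d}$, this follows from Lemmas 2 and 5(a). Otherwise, the hypotheses of the theorem also hold with $d^{-4/3}\le\epsilon$ in place of $\epsilon$. So $F$ decreases until it is at most $d^{-4/3}$, and at that time $|W|\le\sqrt d\le c_1d/2$. From there, Lemmas 2 and 5(b) apply inductively at every step. ∎

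### B.2 Proof of Corollary 1

We have $\chi\ge\lambda(\delta/2)^{2M}$. If $\epsilon\le\min\{\delta^{4M\kappa},\lambda^{2\kappa}\}$, then $\epsilon'=4^{-M\kappa}\epsilon\le\chi^\kappa$. Also $K\le M\le1/\nu$ and $\mathrm{SNR}\le1/(1-\alpha_+)$. With suitable constants, (1) therefore gives $d\ge1/\epsilon'$, and with it every requirement of Theorem 1 at accuracy $\epsilon'$. ∎

### B.3 Proof of Proposition 1

Here constants may depend on those in (1). Take $\eta$ to be a small constant and $S$ the least integer allowed by (1). All three examples have $P\le e^{c_0d}$. Lemmas 2 and 5(a) and the Cauchy–Schwarz inequality give, with high probability,
$$|\Psi^{(S)}-\Psi^{(0)}|^2\le2\eta SF_0\le C\eta S.\tag{10}$$
The estimate $\arg\max_k\langle e_k,z_1\rangle$ of $u$ errs with probability at most $Me^{-ad/4}$. Using it in place of $u$ shows that $R_{\rm Bayes}-R_{\rm oracle}\le Me^{-\alpha_-d/4}$. This is negligible below, so it suffices to bound $F$ from below.

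**(a)** Take $K=2$ and $d=P=\lceil\epsilon^{-6}\rceil$, and let $T\to\infty$. By (10), $\|v^{(S)}-v^{(0)}\|^2\le C\eta S/T\to0$. Also $\|v^{(0)}\|\to d^{-1/2}$ in probability. Hence $\|r\|\ge v^*-C\|v\|\ge1/2$.

**(b)** Take the same $K,d,P$ and an even $T$. Let $\bar\alpha_t=1/2$ on the first half of the steps and $\bar\alpha_t=\sqrt\epsilon$ on the second. By (10), $|W|\le C\epsilon^{-1/2}$. On the second half, therefore, $|aW_{ku}|\le C$ and $h\ge c$, so $\bar F\ge c\sqrt\epsilon$. Lemma 1 with $\beta=\epsilon$ gives $\|r-\bar r\|\le C\epsilon(1+\|\bar r\|)$. Thus $F\ge c\sqrt\epsilon$.

**(c)** Fix $\epsilon$ and let $d\to\infty$; here $o(1)$ refers to this limit. Take $K=d-1$, $P\asymp d\log d$ and $T\asymp\log d$. Then $\eta S=O(d^4)$, so (10) gives $|v_t|\le d^3$.

Permutation symmetry gives $W=xI+y\mathbf 1\mathbf 1^\top$, where $\mathbf 1=\sum_ke_k$. The scores are $\ell_i=x\langle z_i,z_1\rangle+yn_1n_i$, where the $n_i=\langle\mathbf 1,z_i\rangle$ are i.i.d. $\mathcal N(\sqrt a,1)$ and independent of the labels. With probability $1-o(1)$:

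- $\langle\xi_i,\xi_1\rangle=\mathbf 1_{i=1}+o(1)$ and $\langle\xi_i,e_k\rangle=o(1)$, uniformly in $i,k$;
- the set $\mathcal I=\{i:Y_i=u\}$ has size $O(\log d)$, and $|n_i|=o(\sqrt{\log d})$ on it;
- for each sign, at least $d^{1/3}$ other tokens have $\pm n_i\ge\sqrt{\log d}$.

Let $p=\sum_{i\in\mathcal I\setminus\{1\}}A_i/(1-A_1)$ and $w=v(1-A_1)$. Then
$$\langle\xi_1,r\rangle=w(1+o(1))-v^*+o(1),\qquad\langle e_u,r\rangle=w\big(\sqrt a(1-p)+o(1)\big)+o(1).$$
If $p\le1/2$, these give $|r|\ge c$.

If $p>1/2$, let $j$ be the most attended token of $\mathcal I\setminus\{1\}$, so that $A_j\ge(1-A_1)/(2|\mathcal I|)$. Compare it with the least attended of the $d^{1/3}$ tokens whose sign is that of $yn_1$. This gives
$$x(a+o(1))\ge\tfrac14\log d+\tfrac12|yn_1|\sqrt{\log d}.$$
Since $a=1/25$, it follows that $\ell_1-\ell_j=x(1+o(1))\ge5\log d$. So $|w|\le2|\mathcal I|d^{-2}=o(1)$, and again $|r|\ge c$. ∎

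## C Proof of Key Lemmas

### C.1 Proof of Lemma 1

**Step 1: sampling error, for any $W$.** Condition on $(t,Z,u,z_1)$. Put $\theta=Wz_1$ and $\psi_i=\sigma\langle\theta,\xi_i\rangle$. Let $\Lambda$ denote any bound of the form
$$C(1+|z_1|)^C\exp\big(C|\psi_1|+C|\theta|^2/d\big).$$
The tokens $z_2,\dots,z_P$ are i.i.d. Tilting their law $Q$ by $e^{\langle\theta,z\rangle}$ and completing the square gives
$$Q_\theta=\sum_k\tilde q_k\,\mathcal N\big(\sqrt a\,e_k+\sigma^2\theta/d,\ \sigma^2I/d\big),\qquad\tilde q_k\propto\pi_ke^{\sqrt a\langle\theta,e_k\rangle}.$$
The density $\omega=dQ_\theta/dQ$ satisfies $\omega(z_i)\le e^{\psi_i}\tilde q_{Y_i}/\pi_{Y_i}$ for every $i$.

Let $\phi(z)$ be one of $1$, $z$, $zz^\top$, $|z|^3$. Define
$$\hat Q\phi=\sum_iA_i\phi(z_i),\qquad U(\phi)=\frac1P\sum_i\omega(z_i)\phi(z_i)-Q_\theta\phi,\qquad\varsigma=\sum_{k\in Z}\frac{\tilde q_k}{\sqrt{P\pi_k}}.$$
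For $i\ge2$ and $1\le p\le8$, splitting according to $Y_i$ gives $\|\omega(z_i)\phi(z_i)\|_p\le\Lambda\sum_{k\in Z}\tilde q_k\pi_k^{1/p-1}$. The term $i=1$ contributes at most $\Lambda(\tilde q_u/(P\pi_u)+1/P)$ to $U(\phi)$. Since $P\pi_k\ge1$, Rosenthal's inequality yields $\|U(\phi)\|_8\le\Lambda\varsigma$.

Next take probability weights $\bar A_i\propto e^{\sqrt a\langle\theta,e_{Y_i}\rangle}$. Jensen's inequality gives $A_i\le\bar A_i\sum_j\bar A_je^{\psi_i-\psi_j}$. Given the labels, the $\bar A_i$ are constants, so Minkowski's inequality gives $\|\hat Q\phi\|_8\le\Lambda$. The identity $\hat Q\phi-Q_\theta\phi=U(\phi)-U(1)\hat Q\phi$ now shows that
$$\|\hat Q\phi-Q_\theta\phi\|_4\le\Lambda\varsigma.\tag{11}$$

**Step 2: noise in the query.** Let $W\in\mathcal B$, and condition only on $(t,Z,u)$. The variable $\xi_1^\top We_u$ is Gaussian with variance at most $\beta^2$, and $|\theta|^2/d\le\beta^2|z_1|^2$. After diagonalization, $|\xi_1^\top W\xi_1|$ and $|W\xi_1|^2$ are bounded by weighted sums of squared standard Gaussians, of total weight at most $\beta$ and $\beta^2$ respectively. Put $\Gamma=\sigma|W\xi_1|$. By Jensen's inequality and $\beta\le c$,
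$$\|\Lambda\|_8\le C,\qquad\|e^{2\Gamma}-1\|_8\le C\beta.$$
The exponents that define $\tilde q$ and $q$ differ by at most $\Gamma$. Hence $e^{-2\Gamma}\le\tilde q_k/q_k\le e^{2\Gamma}$. Since $1-q_u\le\sqrt h$, we obtain
$$\sum_k|\tilde q_k-q_k|\le2(e^{2\Gamma}-1)\sqrt h,\qquad\varsigma\le(P\pi_u)^{-1/2}+\beta e^{2\Gamma}\sqrt h .$$

Now $m$ is the mean of $\hat Q$, and $D_Hm=\operatorname{Cov}(\hat Q)Hz_1$. The law $Q_\theta$ has mean $\sqrt a\,\tilde q+\sigma^2\theta/d$ and covariance $a\Sigma(\tilde q)+\sigma^2I/d$. We pass to $\bar m=\sqrt a\,q$ and $D_H\bar m=a^{3/2}\Sigma(q)He_u$ by four replacements. By Hölder's inequality, their costs in $L^2$ are as follows.

1. Replacing $\hat Q$ by $Q_\theta$ costs $C((P\pi_u)^{-1/2}+\beta\sqrt h)$, by (11).
2. Dropping $\sigma^2\theta/d$ and $\sigma^2I/d$ costs $C\beta^2$.
3. Replacing $\tilde q$ by $q$ costs $C\beta\sqrt h$.
4. Replacing $Hz_1$ by $\sqrt aHe_u$ costs $C|\Sigma(q)|/\sqrt d\le C\beta\sqrt h$, because $|\Sigma(q)|\le\operatorname{tr}\Sigma(q)\le2(1-q_u)$.

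Since $\mathbb E[1/\pi_u]=K$, taking the $L^2$ norm over $(Z,u)$ proves (5).

Finally, (4) gives $|D_H^jm|\le C|z_1|^j(1+\hat Q|z|^3)$. So $m$ and both derivatives are bounded in $L^2$. Also $\|z_1-m\|\ge\|z_1-\bar m\|-C\beta\ge\sigma/2$. Thus $W$ is regular. ∎

### C.2 Proof of Lemma 2

Along a unit direction $(H,b)$,
$$Dr=b(z_1-m)-vD_Hm,\qquad D^2r=-2bD_Hm-vD_H^2m .$$
Regularity and $\|v(z_1-m)\|\le\|r\|+1$ bound both in $L^2$ by $C(1+\|r\|)$. So $|\nabla F|\le C$, and the step has length at most $1/2$. By Grönwall's inequality, $\|r\|\le C$ along the step, and hence $|D^2F|\le C$ there. Taylor's formula finishes the proof. ∎

### C.3 Proof of Lemma 3

Put $y=\sigma^2(v-v^*)$ and take the direction $\Delta=(-\Pi,\gamma y/2)$. It satisfies $|\Delta|^2\le M+C\bar F/\lambda$. Since $h\le2$, we have $|yvah|\le y^2/2+v^2a^2h$. By (2) and (3),
$$D_\Delta\bar F=\mathbb E\Big[v^2a^2q_uh+\frac\gamma2(y^2+yvah)\Big]\ge\gamma\,\mathbb E\Big[\frac{v^2a^2h}2+\frac{y^2}4\Big]\ge c\,\alpha_-\gamma\bar F .$$

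We now pass to $F$. Since $D_\Pi\bar m=a^{3/2}q_u(e_u-q)$, we have $\|D_\Delta\bar r\|\le C\|\bar r\|$. By (5), $\|y(m-\bar m)\|\le C\beta\|\bar r\|$, so (6) also holds with $D_\Delta$ in place of $D_H$. By hypothesis, the right side of (6) is at most $C'c'\gamma(\|r\|+\|\bar r\|)$.

For small $c'$, it follows that $F/2\le\bar F\le2F$. It also follows that $D_\Delta F=\mathbb E\langle r,D_\Delta r\rangle$ differs from $D_\Delta\bar F$ by at most half the lower bound above. Divide by $|\Delta|$. ∎

### C.4 Proof of Lemma 4

Fix a pattern $u$, and put $x_k=W_{ku}-W_{uu}$. For $j,k\in Z$ we have $q_k/q_j\ge\delta e^{a(x_k-x_j)}$.

**(a)** Let $N=\min\{M,\lceil3/\delta\rceil\}$ and $G=2+\alpha_-^{-1}\log(1/\delta)$. Consider the potential
$$\Phi=\max_{J\subseteq[M]\setminus\{u\}}\Big(\sum_{k\in J}x_k-G\sum_{i=1}^{|J|}(N-i)_+\Big),$$
which starts at $0$. Fix one step, and let $J$ be a maximizer after it, with $n=|J|$. Below, $k$ ranges over $J$ and $j$ over the complement of $J\cup\{u\}$. Comparing $J$ with $J\setminus\{k\}$ and with $J\cup\{j\}$ shows that, after the step,
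$$x_k\ge G(N-n)_+,\qquad x_j\le G(N-n-1)_+ .$$
The step changed each coordinate of $x$ by at most $1$.

Evaluate $q$ and $g$ before the step. With $w=e_u-q$, we have $g_k=\sum_lq_kq_l(w_k-w_l)$. On summing over $k$, the terms with $l\in J$ cancel, and those with $l=u$ are nonpositive. This gives the first inequality in
$$\sum_kg_k\le\sum_{k,j}q_kq_j(q_j-q_k)\le n\,g_u.\tag{12}$$
For the second, there are two cases.

- If $n<N$, then $x_k-x_j\ge G-2$ before the step. So $q_k\ge q_j$ whenever both are nonzero, and the middle sum is nonpositive.
- If $n\ge N$, then $N<M$, so $n\ge3/\delta$. Also $x_j\le1$ before the step, so $q_j\le nq_u$. The middle sum is at most $nq_u(1-q_u)^2\le nq_uh=ng_u$.

By (3) and (12), a gradient step on $\bar F$ would not increase $\sum_kx_k$. By (7), the true step therefore increases $\Phi$ by at most $C'M\eta\beta$. After $s$ steps, $\Phi\le C'M\epsilon^{1/12}\le1$.

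Taking $J$ to be a singleton shows that every coordinate of $x$ is at most $NG$. Since $N\le4\min\{M,1/\delta\}$ and $G\le3\alpha_-^{-1}\log(2/\delta)$, we get $q_u\ge\pi_ue^{-NG}\ge\chi^{13/\alpha_-}$.

**(b)** Suppose $q_u<1/2$ for some $(t,Z)$. Then $K\ge2$, and $q_k/q_u>1/M$ for some $k\ne u$. Hence $x_k\ge\alpha_-^{-1}\log\chi$.

It follows that $q_k/q_u\ge\chi^{2/\alpha_-}$, and so $h\ge\chi^{C'}$, for every $t$ on the event $\{Y_1=u,\ k\in Z\}$. This event has probability at least $\chi/M^2$. For each $t$, one of $|v|$ and $|v-v^*|$ is at least $v^*/2\ge c'$. So (2) gives $\bar F\ge\chi^{C'}$. By (7), this contradicts $F\le\epsilon_1$ if $\epsilon_1$ is a high enough fixed power of $\chi$. ∎

### C.5 Proof of Lemma 5

**(a)** Condition on $t$. Let $R=1+\max_i|z_i|$, whose fixed moments are bounded when $P\le e^d$. Let $\varrho$ be the distance from $z_1$ to the convex hull of the other tokens. By (4) and the definition of $m$,
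$$|D_H^jm|\le C(1-A_1)R^5,\qquad(1-A_1)\varrho\le|z_1-m|\le2R .$$
It suffices to show that $V=\mathbb E[(1-A_1)^2R^{10}]\le C\|z_1-m\|^2$.

We have $A_1\le1/2$ whenever the component of $\sigma\xi_2$ along $Wz_1$ exceeds $|z_1|+1$, and also when $Wz_1=0$. Hence $V\ge e^{-C_0d}$ for some $C_0=C_0(\rho)\ge1$.

Choose a constant $R_0$ with $\Pr(R>R_0)\le e^{-4C_0d}$. If $R\le R_0$, every point of the hull is within $\varrho_0$ of an average of $n=\lceil R_0^2/\varrho_0^2\rceil$ of the other tokens. This is Maurey's argument: sample them from the convex weights and compute the variance. The Gaussian $z_1$ falls in a given ball of radius $2\varrho_0$ with probability at most $(C\varrho_0)^d$. So
$$\Pr(R\le R_0,\ \varrho<\varrho_0)\le P^n(C\varrho_0)^d\le e^{-4C_0d},$$
if we choose first $\varrho_0$ and then $c_0$ small. Cauchy–Schwarz on the two exceptional events gives
$$V\le R_0^{10}\varrho_0^{-2}\|z_1-m\|^2+Ce^{-2C_0d}.$$
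The last term is at most $V/2$.

**(b)** Condition on $t$, and put $B=\sigma^2W/d$. The exponent in $\Lambda$ is at most $Cc_1d(1+|\xi_1|^2)$. So $\|\Lambda\|_4\le e^{c_0d/4}$ for small $c_1$. Since $\varsigma\le(P\chi)^{-1/2}$, the error in (11), averaged over $\xi_1$, is at most $e^{-cd}$.

Thus $\|\hat Q|z|^3\|_4\le C$, which bounds $m$ and its two derivatives. Moreover, $m=\sqrt a\,\tilde q+Bz_1$ up to an $L^2$ error $e^{-cd}$. Projecting orthogonally to the $M=o(d)$ patterns gives $\|z_1-m\|\ge\sigma-Cc_1-o(1)\ge\sigma/2$. So $W$ is regular.

The loss is invariant under orthogonal maps that fix all the patterns. Every iterate therefore has the form $B=B_1\oplus b_0I$, where $B_1$ acts on their span. Suppose $F\le d^{-4/3}$, and fix a $t$ whose conditional excess loss is at most $d^{-4/3}$. Then $|v|\le C$. Since $\nu\ge\chi^2$, we have $\|r\|=o(d^{-1/2})$ conditionally on each $u$. Up to an exponentially small error,
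$$r=\sigma\big((v-v^*)I-vB\big)\xi_1+v\sqrt a\,(e_u-Be_u-\tilde q).$$
We draw three conclusions from this formula.

1. Projecting orthogonally to the patterns gives $v(1-b_0)=v^*+o(1)$. In particular, $v\ge c'$.

2. Taking expectations gives $Be_u=e_u-\mathbb E\tilde q+o(d^{-1/2})$. Put $y=1-\mathbb E\tilde q_u$, and suppose $y\ge d^{-1/4}$. Then $B_{uu}-B_{ku}\ge d^{-1/4}/2$ for all $k\ne u$, while $\langle e_u-e_k,B\xi_1\rangle$ has variance $O(1/d)$. So, except with probability $Me^{-c'\sqrt d}$, we have $\langle e_u-e_k,\theta\rangle\ge c'd^{3/4}$ for all $k\ne u$. This forces $y<d^{-1/4}$, a contradiction. Hence $|Be_u|\le3d^{-1/4}$ for every $u$, and $|B_1|=o(1)$.

3. The unit vector $n=M^{-1/2}\sum_ke_k$ is orthogonal to $e_u-\tilde q$. So the component of the formula along $n$ has standard deviation $\sigma|(v-v^*)n-vB_1^\top n|/\sqrt d$. This must be $o(d^{-1/2})$, and so $v-v^*=o(1)$.

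The first and third conclusions give $b_0=o(1)$. Together with the second, this shows $|W|_{\rm op}=o(d)$. ∎
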